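# The Optimal Root Radius of Reduced-Order Controllers for Large Random Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $b/a$ be a strictly proper real plant of order $n$, and let $\rho^*(d)$ be the smallest root radius of $ax+by$ attainable by a controller $y/x$ of order $d$. We study $\rho^*(d)$ as $d/n\to\gamma\in(0,1)$. We assume that the poles are bounded, do not cluster, and have a limiting distribution with a bounded density in the plane, and that no residue is exponentially large or small. For all but countably many $\gamma$, the limit of $\rho^*(d)$ exists and is the value of an extremal problem that involves only the pole distribution. If the density is radial and nondecreasing up to the edge of its support, then for every $\gamma$ the optimal radius is asymptotically *the geometric mean of the $d$ largest pole moduli*. In that case we also construct nearly optimal controllers from one linear system, find the distribution of the optimal closed-loop roots, and determine how large the coefficient bounds must be for stabilization. For a Gaussian state-space model with limiting spectral radius $R$, the limit in probability is $Re^{-1/2}(1-\gamma)^{-(1-\gamma)/(2\gamma)}$. A stabilizing controller for this model can therefore omit a fixed fraction of the full order if and only if $R<\sqrt e$.

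*Keywords:* Fixed-order control, polynomial optimization, random systems, logarithmic potentials

## 1. INTRODUCTION

Let $a$ and $b$ be coprime real polynomials, with $a$ monic and $\deg(b)<\deg(a)=n$. A controller of order $d$ is a pair of real polynomials $x,y$, with $x$ monic of degree $d$ and $\deg(y)\le d$. Write $\rho(p)$ for the largest modulus of a root of $p$, and set
$$\rho^*(d)=\min_{x,y}\rho(ax+by).$$
The plant can be stabilized with order $d$ exactly when $\rho^*(d)<1$. Multiplying $x$ and $y$ by $z$ shows that $\rho^*$ is nonincreasing, and pole placement gives $\rho^*(n-1)=0$. We ask how much is lost by using a lower order.

Blondel et al. (2012) solved the case $d=n-2$. Eaton et al. (2017) showed that for $d\le n-2$ some minimizer has at least $2d+2$ *active* roots, meaning roots of largest modulus. Eaton et al. (2015) extended this count to controllers with bounded coefficients, and asked whether the global minimum can be found efficiently for orders between $0$ and $n-2$. For general affine families of polynomials, even the existence of a stable member is NP-hard to decide (Löfberg, 2026; Ahmadi et al., 2026). These hardness results concern worst cases. For random systems, controllability has been studied (O'Rourke and Touri, 2015), but we know of no determination of the optimal radius or of the least stabilizing order.

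We determine $\rho^*(d)$ asymptotically, for $d$ proportional to $n$, under assumptions (A1)–(A3) below. Section 2 treats any bounded pole density, apart from countably many values of $\lim d/n$. Section 3 gives the explicit solution for nondecreasing radial densities, where the count $2d+2$ turns out to be sharp to leading order. Section 4 verifies the assumptions for two random models.

Two ideas come from other fields. Passing to subharmonic limits follows Eremenko and Sodin (1992). Separating the nodes that attract a zero of a polynomial from those that do not, under a spacing condition, follows the theory of discrete extremal polynomials (Rakhmanov, 1996; Beckermann and Kuijlaars, 2001).

## 2. A THEOREM ON THE LIMITING ROOT RADIUS

Let $D_r=\{|z|\le r\}$. For a finite positive measure $\omega$, write $|\omega|$ for its mass and
$$U^\omega(z)=\int\log|z-\zeta|\,d\omega(\zeta).$$
The *counting measure* of a finite collection of points gives each of them mass $1/n$. *Symmetric* means invariant under conjugation, and "a.e." refers to area unless a measure is named.

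Consider a sequence of plants with $n\to\infty$ and simple poles,
$$\frac{b(z)}{a(z)}=\sum_\lambda\frac{\xi_\lambda}{z-\lambda}.$$
We call it *regular with law $\mu$* if the following hold.

**(A1)** The poles lie in a fixed disk, and their counting measures converge weakly to a probability measure $\mu$ with bounded density.

**(A2)** With $\lambda,\nu$ ranging over the poles,
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_\lambda\ \frac1n\sum_{\nu\ne\lambda}\log^+\frac{\delta}{|\lambda-\nu|}=0.$$

**(A3)** $\max_\lambda\big|\log|\xi_\lambda|\big|=o(n)$.

Let $\Delta$ be the least distance between two poles. Then $\Delta\to0$ by (A1), and $\Delta\ge e^{-o(n)}$ by (A2).

A *$(\gamma,r)$-triple* consists of a Borel set $E\subset D_r$, a positive measure $\sigma$ with $\int\log^+|z|\,d\sigma<\infty$, and a positive measure $\pi$ on $D_r$, all symmetric, with two properties. First,
$$\mu(E^c)+|\sigma|\le\gamma,\qquad |\pi|=2\mu(E^c)+|\sigma|.\tag{1}$$
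Second, for some constant $c$, the function
$$v=2U^{\mu|_{E^c}}+U^\sigma-U^\pi+c\tag{2}$$
is nonnegative a.e. and vanishes a.e. on $E$.

Informally, $E$ contains the poles that the controller leaves in place, $\pi$ describes the other closed-loop roots, and $\sigma$ describes any additional controller order. Define
$$\Phi(\gamma)=\inf\{r:\text{a }(\gamma,r)\text{-triple exists}\}.$$
This function is nonincreasing. It is finite because we may take $E=\operatorname{supp}\mu$ and $\sigma=\pi=0$.

**Theorem 1.** *For a regular sequence of plants and $d/n\to\gamma\in(0,1)$,*
$$\Phi(\gamma)\le\liminf\rho^*(d)\le\limsup\rho^*(d)\le\lim_{\gamma'\uparrow\gamma}\Phi(\gamma').$$
*In particular, $\rho^*(d)\to\Phi(\gamma)$ for all but countably many $\gamma$.*

The proof needs three lemmas. For a set $S$ of poles, let $a_S(z)=\prod_{\lambda\in S}(z-\lambda)$.

**Lemma 2.** *Assume (A1) and (A2). Let $S$ be nonempty sets of poles whose counting measures converge to $\omega$. Uniformly for $z\notin S$ in compact sets, and for $\lambda\in S$,*
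$$|a_S(z)|=\operatorname{dist}(z,S)\,e^{nU^\omega(z)+o(n)},\qquad |a_S'(\lambda)|=e^{nU^\omega(\lambda)+o(n)}.$$

*Proof.* Let $\lambda$ be a point of $S$ nearest to $z$. Both claims follow if $n^{-1}\sum_{\nu\in S\setminus\{\lambda\}}\log|z-\nu|$ converges to $U^\omega(z)$ uniformly on compact sets. Write
$$\log|z-\nu|=\log\max(|z-\nu|,\delta)-\log^+\frac{\delta}{|z-\nu|}.$$
The first kernel is Lipschitz, so for fixed $\delta$ its normalized sums converge uniformly on compact sets. The second has $\omega$-integral $O(\delta^2)$, since $\omega\le\mu$. It is also at most $\log^+(2\delta/|\lambda-\nu|)$, because $|\lambda-\nu|\le2|z-\nu|$. Now apply (A2) and let $\delta\to0$. ∎

Since $b=\sum_\lambda\xi_\lambda\, a/(z-\lambda)$, Lemma 2 and (A3) give
$$|b(z)|\le e^{nU^\mu(z)+o(n)},\qquad |b(\lambda)|=e^{nU^\mu(\lambda)+o(n)},\tag{3}$$
uniformly on compact sets and at the poles, respectively. Also $n^{-1}\log|a|\to U^\mu$ a.e., because the sets of points within $n^{-2}$ of a pole have summable areas.

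We use two known facts.

- **(F1)** A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above has a subsequence that either converges in $L^1_{\rm loc}$ to a subharmonic function or tends to $-\infty$ locally uniformly (Hörmander, 1990, Theorem 4.1.9).
- **(F2)** If $f\in L^1_{\rm loc}$ and its distributional Laplacian is a locally finite measure, then the density of the absolutely continuous part of that measure vanishes a.e. on $\{f=0\}$ (Ambrosio et al., 2020).

**Lemma 3.** *Take a regular sequence of plants and controllers with $d/n\to\gamma\in(0,1)$. Let $p=ax+by$, and suppose that $\limsup\rho(p)\le r$. Let $\Lambda\ge1$ be the largest modulus of a coefficient of $x$ or $y$. Then there is a $(\gamma,r)$-triple such that, along a subsequence, the counting measures of the roots of $p$ converge to $\mu|_E+\pi$, and*
$$\lim\frac{\log\Lambda}{n}\ge\int_{|z|>r}\log^+|z|\,d\mu.\tag{4}$$

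*Proof. Step 1: limits.* By (F1), we may assume that $n^{-1}\log|f/\Lambda|$ has a limit $u_f$ for each of $f=x,y,p$. Either $u_f\equiv-\infty$, or the convergence holds in $L^1_{\rm loc}$ and a.e. In the second case the counting measures of the roots converge vaguely to the Riesz measure $\mu_f$ of $u_f$.

Put $u=\max(u_x,u_y)$. The definition of $\Lambda$ gives $u\le\gamma\log^+|z|$ and, by Cauchy's estimate, $u\not\equiv-\infty$. From $p=ax+by$ and (3) we get, a.e.,
$$u_p\le U^\mu+u,\qquad U^\mu+u_x\le\max(u_p,\,U^\mu+u_y).\tag{5}$$

Lagrange interpolation gives
$$y(z)=\sum_\lambda\frac{p(\lambda)}{b(\lambda)a'(\lambda)}\,\frac{a(z)}{z-\lambda}.$$
If $u_p\equiv-\infty$, this forces $u_y\equiv-\infty$, and then (5) forces $u_x\equiv-\infty$, a contradiction. Since $p$ is monic with bounded roots, $n^{-1}\log\Lambda$ therefore has a finite limit $\beta$. Moreover $u_p=U^{\mu_p}-\beta$, where $\mu_p$ has mass $1+\gamma$ and is carried by $D_r$.

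By (5), as $z\to\infty$,
$$\gamma\log|z|-\beta-o(1)\le u(z)\le\gamma\log|z|.$$
Jensen's formula shows that the Riesz measure $\mu_u$ has mass $\gamma$ and a finite logarithmic moment. Liouville's theorem then gives $u=U^{\mu_u}+c_0$. Averaging over large circles and over the unit circle gives, respectively,
$$c_0\ge-\beta,\qquad \int\log^+|z|\,d\mu_u+c_0\le0.\tag{6}$$

Set $v=U^\mu+u-u_p$ and $E=\{v=0\}$. By (5), $v\ge0$ a.e., and
$$u=u_y\quad\text{a.e. on }E^c.\tag{7}$$

*Step 2: $\mu_u\ge\mu|_{E^c}$.* If $u_y\equiv-\infty$, then $E^c$ is null by (7), and the claim is trivial. Otherwise, call a pole *free* if $y$ has no root within distance $\Delta/3$ of it. We may assume that the counting measures of the free poles converge to some $\omega\le\mu$. Every other pole has its own nearby root of $y$, so
$$\mu_y\ge\mu-\omega.\tag{8}$$

Let $Q$ be a disk with $\omega(Q)>0$, and let $S$ be the set of free poles in $Q$. Let $\omega_n$ be the multiple of $\omega|_Q$ with mass $|S|/n$, and put
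$$e_n=n^{-1}\log|a_S|-U^{\omega_n}.$$
By Lemma 2, $e_n\le o(1)$, and $|e_n|=o(1)$ at points whose distance from $S$ is at least $\Delta/3$. These estimates are uniform on all of $\mathbb C$, because $e_n$ is harmonic outside a fixed disk, including at infinity.

For any nonzero polynomial $f$,
$$\frac1{n^2}\sum_{\lambda\in S}\log|f(\lambda)|-\frac1n\int\log|f|\,d\omega_n=\frac1n\sum_{f(\zeta)=0}e_n(\zeta).$$
The right side is at most $o(1)$ for $f=p/\Lambda$, and it is $o(1)$ for $f=y/\Lambda$. Since $p(\lambda)=b(\lambda)y(\lambda)$ at each pole, (3) and $L^1$ convergence give
$$\int_Q(u_p-U^\mu-u_y)\,d\omega\ge0.$$
As $Q$ is arbitrary, the integrand is nonnegative $\omega$-a.e. By (7), it equals $-v<0$ a.e. on $E^c$. Hence $\omega(E^c)=0$, and (8) gives $\mu_y\ge\mu|_{E^c}$.

By (F2) applied to $u-u_y$, the absolutely continuous parts of $\mu_u$ and $\mu_y$ agree on $E^c$. This proves the claim.

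*Step 3: the triple.* By (F2) applied to $v$, the absolutely continuous parts of $\mu_p$ and $\mu+\mu_u$ agree on $E$. Thus $\mu_p\ge\mu|_E$. In particular $\mu(E\setminus D_r)=0$, and we may replace $E$ by $E\cap D_r$. Put
$$\sigma=\mu_u-\mu|_{E^c},\qquad \pi=\mu_p-\mu|_E.$$
Then (1) holds, and (2) holds with $c=c_0+\beta$. Symmetry is inherited from the real polynomials. Finally, (6) and Step 2 give (4). ∎

The next lemma is not asymptotic. It gives a condition under which we can prescribe some closed-loop roots and have the rest stay near selected plant poles.

**Lemma 4.** *Partition the poles into symmetric sets $I,J,O$, with $I$ and $O$ nonempty. Let $s$ be a real polynomial that vanishes on $J$ and at no other pole. Let $T$ be real and monic of degree $2|O|+\deg(s)-1$, with no root in $I$. Define*
$$w_\nu=\frac{T(\nu)}{\xi_\nu s(\nu)a_O(\nu)^2}\quad(\nu\in I),\qquad w_\lambda=\frac{T(\lambda)}{\xi_\lambda s(\lambda)a_O'(\lambda)^2}\quad(\lambda\in O).$$
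*Suppose that*
$$\max_{\lambda\in O}|w_\lambda|\le\frac{\Delta^2}{4n^2}\min_{\nu\in I}|w_\nu|.\tag{9}$$
*Then some controller of order $d'=|O|+\deg(s)-1$ gives $ax+by=a_JTg$, where every root of the polynomial $g$ is within $\Delta/2$ of $I$.*

*Proof.* Put $\varphi(z)=1+\sum_{\nu\in I}c_\nu/(z-\nu)$, and consider the linear system
$$c_\nu=\frac1{w_\nu}\sum_{\lambda\in O}\frac{w_\lambda\varphi(\lambda)}{\nu-\lambda}\qquad(\nu\in I).\tag{10}$$
In the maximum norm, (9) bounds the constant term on the right by $\Delta/(4n)$ and the linear part by $1/4$. So there is a unique solution, and $|c_\nu|\le\Delta/(3n)$. By uniqueness it respects conjugation. At distance at least $\Delta/2$ from $I$ we have $|\varphi-1|\le2/3$. Thus the real monic polynomial $g=a_I\varphi$ has its roots where claimed.

Define
$$p=a_JTg,\qquad y=s\,a_O\sum_{\lambda\in O}\frac{w_\lambda\varphi(\lambda)}{z-\lambda}.\tag{11}$$
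Then $p$ is monic of degree $n+d'$, and $y$ is real with $\deg(y)\le d'$.

We check that $by=p$ at every pole, using $b(\lambda)=\xi_\lambda a'(\lambda)$. On $J$ both sides vanish. On $O$ the equality is the definition of $w_\lambda$. At $\nu\in I$, (10) gives $y(\nu)=s(\nu)a_O(\nu)w_\nu c_\nu$, so
$$b(\nu)y(\nu)=a_J(\nu)T(\nu)a_I'(\nu)c_\nu=p(\nu).$$
Hence $x=(p-by)/a$ is a real monic polynomial of degree $d'$. ∎

*Proof of Theorem 1.* The lower bound follows from Lemma 3. For the upper bound, take a $(\gamma',r)$-triple with $\gamma'<\gamma$, and let $0<4\varepsilon<\gamma-\gamma'$. We show that $\rho^*(d)\le r+2\varepsilon$ for large $n$.

*Step 1: a compact set.* Let $\chi_\delta$ be the uniform probability density on $D_\delta$, with $\delta\to0$ along a sequence. Then $v*\chi_\delta\ge0$, and $v*\chi_\delta\to0$ a.e. on $E$. By Egorov's theorem, the convergence is uniform on a symmetric compact set $K\subset E$ with $\mu(E\setminus K)<\varepsilon$. We may choose $K$ to miss every horizontal or vertical line with a rational coordinate, so that $K^c$ is connected.

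Replace $E$ by $K$ and $\pi$ by $\pi+2\mu|_{E\setminus K}$. This leaves $v$ unchanged and gives a $(\gamma'+\varepsilon,r)$-triple.

*Step 2: a strict inequality.* Choose a symmetric finite union $N$ of open disks with $K\subset N\subset D_{r+\varepsilon}$ and $\mu(N\setminus K)<\varepsilon$. Since $K^c$ is connected, Hilbert's lemniscate theorem (Ransford, 1995, Section 5.5) provides a monic polynomial $q$ with $\max_K|q|<\min_{N^c}|q|$. Multiplying by its conjugate polynomial, we may take $q$ real. Put
$$f(z)=\frac{\log|q(z)|}{\deg(q)}-\log\max(|z|,r+\varepsilon)=U^{\omega_1}(z)-U^{\omega_2}(z),$$
where $\omega_1,\omega_2$ are probability measures on $D_{r+\varepsilon}$. Outside this disk $f$ is harmonic, including at infinity. The minimum principle therefore gives $\max_Kf<\inf_{N^c}f$.

Set $\sigma'=(\sigma+\varepsilon\omega_1)*\chi_\delta$, $\pi'=(\pi+\varepsilon\omega_2)*\chi_\delta$, and
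$$V=2U^{\mu|_{K^c}}+U^{\sigma'}-U^{\pi'}+c.$$
As $\delta\to0$, the difference $V-(v+\varepsilon f)*\chi_\delta$ tends to zero uniformly. The function $f$ is upper semicontinuous, and it is uniformly continuous near $N^c$. Hence $\max_KV<\inf_{N^c}V$ for some $\delta<\varepsilon$, which we fix. Since $V$ is continuous, there is a symmetric finite union $M$ of open disks with $K\subset M\subset N$ and
$$\sup_MV<\inf_{N^c}V.\tag{12}$$

*Step 3: the controller.* Let $I,J,O$ be the poles in $M$, $N\setminus M$ and $N^c$. The set $I$ is nonempty for large $n$, since $\mu(K)>0$. If $O$ is empty, take $x=z^d$ and $y=0$. Otherwise put
$$\sigma''=\sigma'+2\mu|_{N\setminus K}-\mu|_{N\setminus M}\ge0.$$
Let $s=a_Js_1$, where the roots of $s_1$ are $\lfloor n|\sigma''|/2\rfloor$ independent samples from $\sigma''/|\sigma''|$ and their conjugates. By (1), the degree required of $T$ is $(|\pi'|+o(1))n$. Sample its roots from $\pi'/|\pi'|$ in the same way. If parity requires it, add one real root in $D_{r+\varepsilon}$ at distance at least $n^{-2}$ from the poles.

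Both sampling densities are bounded. For a sample $\zeta$, the variable $\log(|\lambda-\zeta|/(1+|\zeta|))$ therefore has exponential tails, uniformly over the poles $\lambda$. Bernstein's inequality and a union bound give a realization for which $n^{-1}\log|s_1|$ and $n^{-1}\log|T|$ agree at all poles with $U^{\sigma''}$ and $U^{\pi'}$, up to additive constants and uniform errors $o(1)$. By Lemma 2 and (A3),
$$n^{-1}\log|w_\lambda|=-V(\lambda)+C_n+o(1)\qquad(\lambda\in I\cup O),$$
where $C_n$ does not depend on $\lambda$. So (12) implies (9) for large $n$.

Lemma 4 gives root radius at most $r+2\varepsilon$, with
$$d'/n\to\mu(N^c)+2\mu(N\setminus K)+|\sigma|+\varepsilon\le\gamma'+3\varepsilon<\gamma.$$
Thus $d'\le d$ for large $n$. ∎

## 3. A THEOREM ON GEOMETRIC MEANS, ROOT ACTIVITY AND BOUNDS

Assume now that

**(A4)** $\mu$ has density $h(|z|)$, where $h$ is nondecreasing on $[0,R]$ and zero beyond $R$.

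Uniform measures on disks and annuli centered at the origin are examples. Define $r_\gamma<\rho_\gamma<R$ by
$$\mu(|z|>r_\gamma)=\gamma,\qquad \log\rho_\gamma=\frac1\gamma\int_{|z|>r_\gamma}\log|z|\,d\mu.$$
If the poles are ordered by decreasing modulus, then $\rho_\gamma=\lim|\lambda_1\cdots\lambda_d|^{1/d}$. Let $\pi_\gamma$ be the uniform measure of mass $2\gamma$ on the circle $|z|=\rho_\gamma$. Put $H=\int\log^+|z|\,d\mu$, the normalized form of the sum in Bode's sensitivity integral.

**Theorem 5.** *Assume (A1)–(A4), and let $d/n\to\gamma\in(0,1)$.*

*(i) $\rho^*(d)\to\rho_\gamma$.*

*(ii) For any controllers of order $d$ with $\rho(ax+by)\to\rho_\gamma$, the counting measures of the roots of $ax+by$ converge to $\mu|_{D_{r_\gamma}}+\pi_\gamma$. In particular, every optimal controller has at most $2d+o(n)$ active roots.*

*(iii) Restrict the coefficients of $x$ and $y$ to $[-e^{\beta n},e^{\beta n}]$. If $\beta>H$, the optimal radius still tends to $\rho_\gamma$. If $0\le\beta<H$, then for large $n$ no such controller is stabilizing. If $R>1$ and the coefficients instead obey fixed finite bounds, the optimal radius is at least $R-o(1)$.*

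*Proof.* The choice
$$E=D_{r_\gamma},\qquad\sigma=0,\qquad\pi=\pi_\gamma\tag{13}$$
is a $(\gamma,\rho_\gamma)$-triple with $c=0$. Indeed, $v$ is radial and vanishes on $E$. It is nondecreasing up to radius $\rho_\gamma$, and then nonincreasing with limit zero.

We show that (13) is the only such triple, up to $\mu$-null changes of $E$. For Steps 1–3, rescale so that $\rho_\gamma=1$, and put $\kappa=1-\gamma$. For $|z|<1$ define
$$G\omega(z)=\int\log\left|\frac{1-\bar z\zeta}{z-\zeta}\right|d\omega(\zeta).$$
For $z\neq0$ this equals $U^\omega(1/\bar z)-U^\omega(z)+|\omega|\log|z|$. When $|\zeta|<1$, the kernel is the positive Green function of the unit disk. It is zero when $|\zeta|=1$ and negative when $|\zeta|>1$.

*Step 1: a bound for $G\mu$.* Let $m(t)$ be the density of $\log|z|$ under $\mu$, which is proportional to $e^{2t}h(e^t)$. Put $t_0=-\log r_\gamma$ and $t_1=\log R$. On $[-t_0,t_1]$ the function $m$ is strictly increasing and has mean position zero. Hence $t_0>t_1>0$.

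Write $G\mu(z)=\psi(t)$ for $|z|=e^{-t}$. Since $U^\mu(z)=\int\log\max(|z|,|\zeta|)\,d\mu(\zeta)$, the function $\psi$ is $C^1$ with a Lipschitz derivative, and
$$\psi(0)=0,\quad\psi(t_0)=\kappa t_0,\quad\psi'(t_0)=\kappa,\quad\psi''(t)=m(t)-m(-t)\ \text{ for almost every }t.$$
So $\psi$ is convex on $[0,t_1]$, concave on $[t_1,\infty)$, and strictly concave on $[t_1,t_0]$. With $\kappa'=\psi(t_1)/t_1<\kappa$, we obtain
$$\psi(t)\le\kappa t\ \ (t>0),\qquad\psi(t)<\kappa t\ \ (0<t<t_0),\qquad\psi(t)\le\kappa't\ \ (0<t\le t_1).\tag{14}$$

*Step 2: comparison of masses.* Take any $(\gamma,1)$-triple. Put $\alpha=\mu|_E$, and let $\sigma_0$ be the part of $\sigma$ in the open unit disk. For $\alpha$-a.e. $z$ we have $v(1/\bar z)-v(z)\ge0$. By the mass identity in (1), this says
$$2G\alpha+G\pi\le2G\mu+G\sigma\qquad\alpha\text{-a.e.}\tag{15}$$
Since $G\pi\ge0$ and $G\sigma\le G\sigma_0$, (14) gives
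$$G\alpha(z)\le\kappa\log\frac1{|z|}+\frac12G\sigma_0(z)\qquad\alpha\text{-a.e.}\tag{16}$$

We now use the domination principle (Saff and Totik, 1997, Section II.5). If a compactly supported measure of finite energy has its Green potential bounded by a nonnegative superharmonic function almost everywhere for that measure, then the bound holds everywhere. Applying this to restrictions of $\alpha$ to smaller disks shows that (16) holds throughout the unit disk.

Average (16) over $|z|=e^{-t}$, divide by $t$, and let $t\downarrow0$. The circular mean of the Green function is $\min(t,-\log|\zeta|)$, so $|\alpha|\le\kappa+|\sigma_0|/2$. But (1) gives $|\alpha|\ge\kappa+|\sigma|$. Therefore $\sigma=0$ and $|\alpha|=\kappa$.

*Step 3: identification of $\alpha$ and $\pi$.* Divide (16) by $\log(1/|z|)$ and let $z$ tend radially to a point $\eta$ of the unit circle. By Fatou's lemma,
$$\int\frac{1-|\zeta|^2}{|\eta-\zeta|^2}\,d\alpha(\zeta)\le\kappa.$$
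The left side has mean $|\alpha|=\kappa$ over the circle, so equality holds for almost every $\eta$. Taking Fourier coefficients gives $\int\zeta^j\,d\alpha=0$ for all $j\ge1$.

Let $r_*\le1$ be the largest modulus in $\operatorname{supp}\alpha$. The vanishing moments imply that $U^\alpha(z)=\kappa\log|z|$ for $|z|\ge r_*$, and that $G\alpha=-U^\alpha$. By (15) and continuity, $G\alpha\le G\mu$ on the part of $\operatorname{supp}\alpha$ in the open unit disk.

Suppose that $r_*=1$. As $\alpha$ has bounded density, $U^\alpha$ is $C^1$. Hence $G\alpha(z)=(\kappa+o(1))\log(1/|z|)$ as $|z|\uparrow1$, which contradicts the third inequality in (14).

Thus $r_*<1$. At a point of the support with modulus $r_*$ we get $\kappa t\le\psi(t)$, where $t=-\log r_*$. By (14), $r_*\le r_\gamma$. Since $\alpha\le\mu$ and $|\alpha|=\kappa$, it follows that $\alpha=\mu|_{D_{r_\gamma}}$.

On $D_{r_\gamma}$ we now have $U^{\mu-\alpha}=0$. We also have $G(\mu-\alpha)=0$ there, because $1/r_\gamma>R$. So (15) gives $G\pi=0$ at some point, which forces $\pi$ onto the unit circle. Then $U^\pi$ is harmonic in the unit disk, and by (2) it is constant on a set of positive area. It is therefore constant in the disk, and $\pi$ is uniform. Its mass is $2\gamma$ by (1). This proves uniqueness.

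*Step 4: parts (i) and (ii).* A $(\gamma,r)$-triple with $r<\rho_\gamma$ would be a $(\gamma,\rho_\gamma)$-triple different from (13). Hence $\Phi(\gamma)=\rho_\gamma$. This is continuous in $\gamma$, so Theorem 1 gives (i).

Lemma 3 and uniqueness identify every subsequential limit in (ii). Any sufficiently thin closed annulus about $|z|=\rho_\gamma$ has limiting mass $2\gamma$ and eventually contains all active roots. This gives the bound on their number.

*Step 5: an explicit controller, and part (iii).* Fix $\varepsilon>0$ and radii $r_\gamma<r_1<r_2$. Let $I,J,O$ be the poles with modulus in $[0,r_1]$, $(r_1,r_2]$ and $(r_2,\infty)$. In Lemma 4 take
$$s=a_J,\qquad T=z^k-\tau^k,\qquad k=2|O|+|J|-1.\tag{17}$$
Put $\omega=\mu|_{r_1<|z|\le r_2}+2\mu|_{|z|>r_2}$ and
$$\Theta(r)=U^\omega(r)-|\omega|\log\max(r,\tau).$$
As $r_2\downarrow r_\gamma$, the geometric mean of $|z|$ under $\omega/|\omega|$ tends to $\rho_\gamma$. Taking $\tau$ slightly above this mean, we can arrange that
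$$r_2<\tau<\rho_\gamma+\varepsilon,\qquad-\varepsilon<\Theta(0)<0.$$

The function $\Theta$ is constant on $[0,r_1]$, strictly increasing on $[r_1,\tau]$, and then nonincreasing with limit zero. Thus $\inf_{r\ge r_2}\Theta(r)>\Theta(0)$. By Lemma 2 and (A3),
$$|w_\nu|=e^{-n\Theta(0)+o(n)}\quad(\nu\in I),\qquad|w_\lambda|\le e^{-n\Theta(|\lambda|)+o(n)}\quad(\lambda\in O).$$
So (9) holds for large $n$. The resulting controller has root radius $\tau$. Its order is at most $d$, because $\mu(|z|>r_1)<\gamma$.

To bound its coefficients, choose a circle about the origin with radius in $[1,1+1/n]$ whose distance from the poles is at least $1/(3n^2)$. On this circle, $|b/a|$ and $|\varphi|$ are at most $e^{o(n)}$, and
$$|sa_O|\le e^{nH+o(n)},\qquad |T/(sa_O^2)|\le e^{n\varepsilon+o(n)}.$$
By (11) and the identity $x=T\varphi/a_O-(b/a)y$, both $|x|$ and $|y|$ are at most $e^{n(H+\varepsilon)+o(n)}$ there. Cauchy's estimate gives the same bound for the coefficients. As $\varepsilon$ is arbitrary, the claim for $\beta>H$ follows.

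The other two claims follow from (4), applied with $r=1$ and with any $r<R$, respectively. ∎

Step 5 is a design method. Given the poles and residues, it requires only the linear system (10) with the choice (17). For each fixed $\varepsilon$ and all large $n$, the result is within $2\varepsilon$ of the global optimum.

## 4. EXAMPLES

We verify regularity for two random models. The following criterion is convenient. Suppose that, for some constants $c,C>0$,

- the poles lie in a fixed disk and $\Delta\ge n^{-C}$;
- on every disk, their counting measure differs from $\mu$ by at most $n^{-c}$, where $\mu$ has bounded density.

Then (A1) holds. So does (A2), because the normalized sum there is at most
$$\int_{n^{-C}}^\delta\big(O(t^2)+n^{-c}\big)\frac{dt}t=O(\delta^2)+o(1).$$
If these conditions and a fixed $o(n)$ bound in (A3) hold with probability tending to one, then Theorem 1 holds in probability, as does Theorem 5 when $\mu$ satisfies (A4).

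*Example 1.* Let
$$b(z)/a(z)=\mathbf c^T(zI-A)^{-1}\mathbf b,$$
where all entries of $A,\mathbf b,\mathbf c$ are independent real Gaussians with mean zero. Those of $A$ have variance $R^2/n$, and the others have variance one. Let $\mu$ be uniform on $D_R$.

There are constants $c,C>0$ for which the following hold with probability tending to one:

- $\|A\|\le3R$;
- the eigenvalue counting measure is within $n^{-c}$ of $\mu$ on every disk (Götze and Jalowy, 2021);
- the eigenvalue gaps are at least $n^{-C}$, and each spectral projector $\Pi_\lambda$ has norm at most $n^C$ (Banks et al., 2020; Jain et al., 2021).

The residues are $\xi_\lambda=\mathbf c^T\Pi_\lambda\mathbf b$, where $\Pi_\lambda$ has rank one and norm at least one. For a fixed complex unit vector $e$, the probability that $|\mathbf c^Te|<n^{-2}$ is $O(n^{-2})$, and likewise for $\mathbf b$. Conditioning on $A$ and taking a union bound gives $n^{-4}\le|\xi_\lambda|\le n^{C+2}$ for all $\lambda$, with probability tending to one.

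Theorem 5 therefore applies. For $d/n\to\gamma\in(0,1)$,
$$\rho^*(d)\ \longrightarrow\ R\exp\left(\frac1{2\gamma}\int_{1-\gamma}^1\log t\,dt\right)=\frac R{\sqrt e}\,(1-\gamma)^{-\frac{1-\gamma}{2\gamma}}\tag{18}$$
in probability. The right side decreases strictly from $R$ to $R/\sqrt e$ as $\gamma$ increases. It does not approach $\rho^*(n-1)=0$.

Let $d_{\min}$ be the least stabilizing order. By monotonicity, $d_{\min}/n$ converges in probability. The limit is $0$ for $R\le1$ and $1$ for $R\ge\sqrt e$. In between, it is the unique $\gamma$ at which (18) equals one. For orders above this threshold, the critical exponent of the coefficient bounds is
$$H=\log R-\frac12+\frac1{2R^2}.$$

Table 1 lists values of these formulas. When $R$ is just above one, the order needed is about twice the number of unstable poles. Once the unstable fraction reaches $1-1/e$, the order needed is $n-o(n)$.

Table 1. Example 1, limiting values

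| $\gamma$ | $\rho_\gamma/R$ | threshold value of $R$ | unstable fraction at the threshold |
|---|---|---|---|
| 0.10 | 0.974 | 1.026 | 0.050 |
| 0.25 | 0.934 | 1.071 | 0.128 |
| 0.50 | 0.858 | 1.166 | 0.264 |
| 0.75 | 0.764 | 1.309 | 0.416 |
| 0.90 | 0.689 | 1.451 | 0.525 |
| $\uparrow1$ | 0.607 | 1.649 | 0.632 |

*Example 2.* Let $\mu$ be any symmetric probability measure with compact support and bounded density, and let $n$ be even. Take $a$ and $b$ monic. Their roots are $n/2$ and $n/2-1$ independent samples from $\mu$, respectively, together with the conjugates.

With probability tending to one, all these points are at least $n^{-2}$ apart, by a union bound. Also, both counting measures are within $n^{-1/3}$ of $\mu$ on every disk, by the Vapnik–Chervonenkis inequality. Lemma 2 then applies to the roots of $b$ as well as to those of $a$. It shows that $|b(\lambda)|$ and $|a'(\lambda)|$ both equal $e^{nU^\mu(\lambda)+o(n)}$, which gives (A3).

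Thus Theorem 1 holds in probability. If $\mu$ is uniform on $D_R$, we obtain (18) again.

## 5. CONCLUSIONS

For regular plants and all but countably many order ratios, the globally optimal root radius is asymptotically determined by the pole distribution alone. Under (A4) it is a geometric mean of pole moduli, and partial pole placement approaches it. For this class, the result gives an asymptotic answer to the question of Eaton et al. (2015). It also shows that their activity count, in the case without bounds, is sharp to leading order.

The assumption of a planar density cannot simply be dropped. The plant $1/(z^n-1)$ satisfies (A2) and (A3) and has all its poles on the unit circle, yet a constant gain gives root radius zero.

Three questions remain open. The proofs give no rate of convergence. We have not evaluated $\Phi$ without (A4). Finally, the fall of the optimal radius from $R/\sqrt e$ to zero in Example 1 takes place when $n-d=o(n)$, and we have not determined its scale.

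## REFERENCES

Ahmadi, A.A., Chaudhry, A., Narang, I., and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Ambrosio, L., Ponce, A.C., and Rodiac, R. (2020). Critical weak-$L^p$ differentiability of singular integrals. *Revista Matemática Iberoamericana*, 36(7), 2033–2072.

Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. (2020). Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.

Beckermann, B. and Kuijlaars, A.B.J. (2001). Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis*, 39(1), 300–329.

Blondel, V., Gürbüzbalaban, M., Megretski, A., and Overton, M. (2012). Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57(12), 3078–3089.

Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2015). Polynomial stabilization with bounds on the controller coefficients. *IFAC-PapersOnLine*, 48(14).

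Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2017). Polynomial root radius optimization with affine constraints. *Mathematical Programming*, 165, 509–528.

Eremenko, A. and Sodin, M. (1992). The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. *St. Petersburg Mathematical Journal*, 3, 109–136.

Götze, F. and Jalowy, J. (2021). Rate of convergence to the circular law via smoothing inequalities for log-potentials. *Random Matrices: Theory and Applications*, 10(3).

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, second edition.

Jain, V., Sah, A., and Sawhney, M. (2021). On the real Davies' conjecture. *Annals of Probability*, 49(6).

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

O'Rourke, S. and Touri, B. (2015). Controllability of random systems: universality and minimal controllability. arXiv:1506.03125.

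Rakhmanov, E.A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sbornik: Mathematics*, 187, 1213–1228.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
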